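# Meta-Learning Implicit Kernels in Polynomial Time Using Product Integral Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit kernel meta-learning fits the spectral measure of a translation-invariant kernel to a collection of regression tasks. Its known guarantee assumes that a non-convex problem is solved exactly. We ask whether the best kernel can be matched efficiently when the input dimension $d$ is large. For inputs with independent coordinates, we give an algorithm that comes within $\epsilon$ of the oracle kernel in time polynomial in $d$, $1/\epsilon$ and the number of shots. It covers every Lipschitz pushforward of a Gaussian of fixed latent dimension that maps the origin near zero, even when the frequencies have norm polynomial in $d$. It also covers arbitrary spectral measures of radius $O(\sqrt{\log d})$ under Gaussian inputs, and all kernels defined by random axis-parallel partitions. The algorithm returns a deep representation, which is not translation invariant. We prove that this is unavoidable: reaching the same accuracy with a translation-invariant kernel, however it is represented, is NP-hard, even when the tasks are generated by such a kernel.

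## 1 INTRODUCTION

Regression problems often come in families whose members have only a few labelled points each. Meta-learning uses past members of the family to tune the algorithm that will be run on the next one [Baxter, 2000]. When that algorithm is kernel ridge regression (KRR), the object to be tuned is the kernel.

Falk et al. [2022] proposed Implicit Kernel Meta-Learning (IKML). It represents the spectral measure of a translation-invariant kernel as a neural pushforward of a Gaussian and trains the network by stochastic gradient descent. In their synthetic experiments, which reach dimension 20, IKML performs on a par with an oracle that knows the kernel behind the tasks. Their risk bound concerns the exact empirical risk minimizer, and they leave guarantees for the optimization open. They also suggest that, on unstructured inputs, learning a translation-invariant kernel may work better than learning a deep representation.

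In this paper we ask whether any efficient method can match the oracle in high dimension. Discretizing the frequency space takes time exponential in $d$. For Gaussian inputs and frequencies of norm at most $R$, fitting the kernel by a polynomial takes time $d^{O(R^2+\log(1/\epsilon))}$. We show that polynomial time is possible for broad classes of kernels, and that achieving it requires leaving the translation-invariant class.

**Contributions** Our main result is a meta-learning algorithm for kernels whose random features factor over the input coordinates (Theorem 1). Its cost depends on how well the features are connected to the constant function, and only polynomially on the size of the frequencies. Pushforward measures have connected support, so they are natural instances. The algorithm needs two labelled points per training task, and it learns a representation whose dimension does not depend on $d$.

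Our second result is that no polynomial-time method that returns a translation-invariant kernel has the same guarantee, unless NP $\subseteq$ BPP (Theorem 3). This covers IKML with any generator and any optimizer. Under the exponential time hypothesis, such methods need time exponential in a power of $1/\epsilon$.

**Related Work** Spectral measures were learned for single tasks by Sinha and Duchi [2016] and Li et al. [2019], and across tasks by Zhen et al. [2020]. Bertinetto et al. [2019] learn a representation for ridge regression. Meunier et al. [2023] estimate a shared subspace of a known kernel space, and Kim and Suzuki [2024] study mean-field feature learning with infinitely many shots. None of these works bounds the time needed to match an unknown kernel by a polynomial.

The closest algorithmic result is due to Diakonikolas and Kane [2024], building on Li and Liu [2022]. They learn positive combinations of $k$ activations under Gaussian inputs by recursively compressing moment tensors. Their cost is polynomial in $d$ and $k$ and exponential in the Hermite degree needed. For cosines, this corresponds to a spectral measure with $k$ atoms of small norm. We allow continuous measures, non-Gaussian inputs and frequencies of polynomial norm.

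Compressing one coordinate at a time, in alternating directions, is the idea behind the density matrix renormalization group [White, 1992]. Stoudenmire and Schwab [2016] brought it to supervised learning, and Bakshi et al. [2024] analyzed a related compression for learning quantum states. A quantum learner can measure reduced density matrices directly, whereas independent random inputs give no such access. Our main step is to show that each sweep supplies a sufficient substitute for the next. The resulting growth condition resembles the staircase property of Abbe et al. [2021].

Separations between proper and improper learning go back to Pitt and Valiant [1988]. Our reduction uses locally simulatable witnesses [Dwork et al., 1992, Ishai et al., 2003], which Broadbent and Grilo [2020] applied to the consistency of quantum marginals.

**Organization** Sec. 2 states the problem and Sec. 3 presents the method. Sec. 4 gives its guarantee, Sec. 5 gives the hardness result and Sec. 6 concludes. Complete proofs are in the appendix.

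## 2 META-LEARNING PROBLEM

**Environment** All tasks share an unknown input distribution $P=P_1\otimes\dots\otimes P_d$ on $\mathbb R^d$. Draw a task from the meta-distribution, and then draw examples $(x_i,y_i)$ from it. We assume that, conditionally on the inputs,

$$\mathbb E[y_iy_j]=K(x_i,x_j)+\sigma^2\mathbf 1_{i=j},\qquad \mathbb E[y_i^4]\le\kappa. \tag{1}$$

Here $K$ is an unknown kernel and $\sigma>0$. Labels are scaled so that $K(x,x)=1-\sigma^2$. For example, a task may be a random function with second moments $K$, observed with noise. It need not be Gaussian.

**Transfer Risk and Oracle** The transfer risk $\mathcal E$ of an inner algorithm is its expected squared error at a new point of a new task, after training on $n$ examples of that task. The *oracle* runs KRR with the kernel $K$, adding $\sigma^2I$ to the Gram matrix. We denote its transfer risk by $\mathcal E^*$.

By (1), the oracle is the best predictor that is linear in the labels. Hence $\mathcal E^*$ is the minimum transfer risk over all kernels and all regularization parameters. For centred Gaussian tasks it is the Bayes risk.

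**Notation** We identify a kernel with its integral operator on $L^2(P)$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, which is the $L^2(P\otimes P)$ norm of the kernel. Running times count arithmetic operations, with eigendecomposition as a polynomial-time primitive.

## 3 META-LEARNING BY ALTERNATING SWEEPS

### 3.1 PRODUCT INTEGRAL FORMS

We consider real kernels of the form

$$K(x,x')=\int_\Omega\varphi_\omega(x)\overline{\varphi_\omega(x')}\,\mathrm d\tau(\omega),\qquad \varphi_\omega(x)=\prod_{b=1}^d\varphi_{b,\omega}(x_b), \tag{2}$$

where each $\varphi_{b,\omega}$ is a unit vector of complex $L^2(P_b)$. Thus $\operatorname{tr}K=\tau(\Omega)=1-\sigma^2$. The learner knows neither $\tau$ nor the features. We write $K_A$ for the integral restricted to $A\subseteq\Omega$.

**Example 1** (Fourier Features). *By Bochner's theorem, every continuous translation-invariant kernel has the form (2), with $\varphi_\omega(x)=e^{i\langle\omega,x\rangle}$ and a symmetric spectral measure $\tau$.*

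**Example 2** (Random Partitions). *Take any random partition of $\mathbb R^d$ into countably many axis-parallel boxes. Let $K(x,x')$ be $1-\sigma^2$ times the probability that $x$ and $x'$ share a box. Then (2) holds almost everywhere: a box $F$ contributes the feature $\mathbf 1_F/\sqrt{P(F)}$ with weight $(1-\sigma^2)P(F)$.*

Example 2 includes random decision trees of any depth and random binning [Rahimi and Recht, 2007]. In particular, it includes every mixture of the Laplace kernels $\exp(-\sum_bc_b|x_b-x_b'|)$.

### 3.2 REACHABLE FEATURES

Split coordinate $b$ into $B$ consecutive bins of probability $1/B$, breaking ties at atoms with an independent uniform variable. Let $e_b$ be the vector of bin indicators multiplied by $\sqrt B$. Its entries form an orthonormal basis of a space $\mathcal B_b$.

**Definition 1.** *A set $A\subseteq\Omega$ is $\beta$-reachable if it is the union of measurable sets $\emptyset=A_0\subseteq A_1\subseteq\cdots$ such that every $\omega\in A_{j+1}$ satisfies*

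$$|\langle\varphi_\omega,1\rangle|^2+\int_{A_j}|\langle\varphi_\omega,\varphi_{\omega'}\rangle|^2\,\mathrm d\tau(\omega')\ge\beta \tag{3}$$

*and*

$$\operatorname{dist}(\varphi_{b,\omega},\mathcal B_b)^2\le\frac1{\beta\sqrt B}\qquad\text{for all } b \text{ and } B. \tag{4}$$

Condition (3) says that each feature overlaps either the constant function or features reached earlier. Its direct overlap with the constant may be exponentially small. Condition (4) only asks that polynomially many bins resolve each factor.

### 3.3 THE ALGORITHM

A sweep passes through the coordinates in order. At position $a$ it holds a vector $v_a$ of orthonormal functions of the first $a$ coordinates. To decide which functions to keep, it tests the remaining coordinates against a vector $u_a$ of functions found by the previous sweep. The parameters are

$$\delta=\frac{\sigma^2\sqrt\epsilon}{7n},\qquad \chi=\frac{\beta\delta^8}{16},\qquad \theta=\frac{\beta\chi}{192d},$$

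$$B=\Big\lceil\frac{4d^2}{\beta^2\chi^2}\Big\rceil,\qquad J=\Big\lceil\frac2\beta\Big\rceil,\qquad T_0=\Big\lceil\frac{20Jd\kappa B^2}{\theta^5}\Big\rceil .$$

---

**Algorithm 1** Meta-Learning by Alternating Sweeps

**Input:** $n,\epsilon,\sigma,\kappa,\beta$ and access to tasks.

1. Estimate the bins from unlabelled inputs. Set $u_a\equiv1$ for all $a$.
2. **For** $j=1,\dots,J$:
   - Set $v_0\equiv1$.
   - **For** $a=1,\dots,d$:
     - Put $w_a=v_{a-1}\otimes e_a$ and $g_a(x,x')=\frac12\big(1+u_a(x)^\top u_a(x')\big)$.
     - Draw $T_0$ new tasks, and two examples $(x,y),(x',y')$ from each.
     - Let $\hat S_a$ be the symmetric part of the average of $yy'g_a(x,x')\,w_a(x)w_a(x')^\top$.
     - Let the columns of $O_a$ be orthonormal eigenvectors of $\hat S_a$ with eigenvalue above $2\theta$, keeping at most $1/\theta$ of them. Put $v_a=O_a^\top w_a$.
   - If $j<J$, reverse the order of the coordinates and set $u_a\leftarrow v_{d-a}$ for all $a$.
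3. Let $O,D$ hold the eigenvectors and eigenvalues of the last $\hat S_d$ with eigenvalue above $\delta^2$. Put $\hat\phi=D^{1/2}O^\top w_d$.

**Return** $\phi(x)=\hat\phi(x)\min\{1,\sqrt{1-\sigma^2}/\|\hat\phi(x)\|\}$.

---

The map $\hat\phi$ is a network of depth $d$ in which each layer multiplies by a matrix selected by one input coordinate. On a new task, the inner algorithm predicts $\langle c,\phi(x)\rangle$, where $c$ solves the weighted ridge regression

$$\min_c\ \sum_{i=1}^n\frac{(y_i-\langle c,\phi(x_i)\rangle)^2}{1-\|\phi(x_i)\|^2}+\|c\|^2. \tag{5}$$

The weights treat the variance that $\phi$ does not explain as noise. We write $\mathcal E(\phi)$ for the transfer risk of (5).

## 4 GENERALIZATION AND RUNNING TIME

**Theorem 1.** *Let $n\ge1$ and $\epsilon,\beta\in(0,1)$. Assume (1) and (2), and suppose that some $\beta$-reachable set $A$ satisfies $\|K-K_A\|\le\delta^8/16$. Then Algorithm 1 uses time and tasks polynomial in $d,n,\kappa,1/\sigma,1/\epsilon$ and $1/\beta$. With probability at least $0.9$, it returns a representation of dimension $M\le98n^2/(\sigma^4\epsilon)$ such that*

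$$\mathcal E(\phi)-\mathcal E^*\le\epsilon .$$

*Proof Sketch.* The matrix $\hat S_a$ estimates a positive mixture of the features restricted to the first $a$ coordinates. Each feature is weighted by the overlap of its remaining factors with $1$ and $u_a$. Discarding small eigenvalues therefore loses little of any feature family whose weights are not small. Measured in operator norm, these losses add along a sweep without being amplified.

Once a family is captured, every feature that overlaps it receives a large weight in the next sweep. This weight has the same lower bound in every sweep, so errors do not accumulate between sweeps either. Appendix A gives the details. □

We now specialize the theorem.

**Corollary 2.** *Assume (1). In each case below, the conclusion of Theorem 1 holds in time polynomial in $d,n,\kappa,1/\sigma,1/\epsilon$ and the stated quantity $Q$.*

*(a) Implicit kernels. Each $P_b$ has variance at most 1, and*

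$$K(x,x')=(1-\sigma^2)\,\mathbb E_{z\sim\mathcal N(0,I_l)}\cos\langle\psi(z),x-x'\rangle,$$

*where $\psi:\mathbb R^l\to\mathbb R^d$ is $\Lambda$-Lipschitz, $\Lambda\ge1$ and $\|\psi(0)\|\le1/2$. Here $Q=(l\Lambda)^l$.*

*(b) Arbitrary spectra. $P=\mathcal N(0,I_d)$, and $K$ is translation invariant with any spectral measure supported in the ball of radius $R$. Here $Q=e^{R^2}$.*

*(c) Random partitions. $P$ is any product distribution and $K$ is as in Example 2. Here $Q=1$.*

For fixed latent dimension, case (a) gives polynomial time for every bias-free ReLU generator with a polynomial Lipschitz constant, whatever its depth and width. Its frequencies may span $\mathbb R^d$ and have norm polynomial in $d$. Case (b) asks nothing of the measure except its radius.

Some restriction like the one on $\psi(0)$ is needed. Let $x$ be uniform on $\{\pm1\}^d$, and let $y$ be the parity of the coordinates in a set $S$, flipped with probability $1/4$. Then (1) holds with $K=\frac14\cos\langle\frac\pi2\mathbf 1_S,x-x'\rangle$. This is a constant generator of norm $O(\sqrt d)$, and its one-shot oracle risk is $15/16$. Random labels force risk at least 1. Matching the oracle would therefore distinguish noisy parities from noise, which is widely believed to be intractable.

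## 5 HARDNESS WITHIN THE CLASS

Call a meta-learner *proper* if it always returns a regularization parameter $\lambda\ge0$ and a description of a kernel

$$K'(x,x')=\int\cos\langle\omega,x-x'\rangle\,\mathrm d\tau'(\omega)$$

with $\tau'$ a probability measure. We only require that $K'$ can be evaluated to accuracy $\xi$, with failure probability $\xi$, in time polynomial in $1/\xi$ and the learner's time bound. A list of frequencies, a spectral mixture and a neural generator all qualify. The learner may draw as many examples from each training task as it likes.

**Theorem 3.** *Consider the environments of Corollary 2(b) with $R=1$, $\sigma^2=1/2$ and centred jointly Gaussian labels, and let $n=1$. Suppose that a proper meta-learner attains excess transfer risk at most $\epsilon$, with probability at least $0.9$, on each of them.*

*(i) If it runs in time $\mathrm{poly}(d,1/\epsilon)$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

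*(ii) There is an absolute constant $c>0$ such that, if it runs in time $\mathrm{poly}(d)\,2^{\epsilon^{-c}}$, then 3-SAT on $N$ variables has a randomized algorithm running in time $2^{o(N)}$.*

*Proof Sketch.* We encode the solutions of a formula as frequencies, in such a way that their low-order moments can be computed without knowing a solution. These moments suffice to simulate the tasks. If the formula is satisfiable, an accurate kernel gives a negative value to a certain linear functional. If it is not, that functional is nonnegative on every translation-invariant kernel. Appendix C gives the details. □

Algorithm 1 solves the same instances in polynomial time. The obstacle for a proper learner is not misspecification, since the oracle kernel is translation invariant and, in the hard instances, has a sampler of polynomial size. It is not a bad landscape over measures either, since the one-shot risk is a convex quadratic in $\tau'$. By the same convexity, drawing finitely many random features from $\tau'$ can only increase the expected risk. The theorem therefore also applies to the random feature risk that IKML minimizes.

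## 6 CONCLUSION AND FUTURE WORK

For broad classes of kernels in integral form, the oracle can be matched in polynomial time in high dimension. A learned representation achieves this, while learning a translation-invariant kernel is NP-hard on some of the same environments. These are worst-case statements: our polynomials have large degree, and the hardness result does not contradict the empirical success of IKML.

Three questions remain. *i) Dependent inputs* Can independence of the coordinates be weakened, for example to log-concavity? *ii) Constant accuracy* Theorem 3 uses inverse-polynomial $\epsilon$ and generators of growing latent dimension. Is proper learning also hard for constant $\epsilon$ when $n$ grows? *iii) Gradient methods* Can gradient descent on the meta-loss replace the sweeps?

## A PROOF OF THEOREM 1

All matrices in Algorithm 1 have at most $B/\theta$ rows, so the bounds on time and tasks are immediate. We first assume that the bins are exact, and remove this assumption in A.5.

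Within a sweep, let $U_a,V_a,W_a$ be the spans of the entries of $u_a,v_a,w_a$, complexified when needed. These entries are real. They are orthonormal by induction, because $P$ is a product measure.

Write $\varphi_{\le a,\omega}$ and $\varphi_{>a,\omega}$ for the products of the first $a$ factors and of the remaining factors. Define $K_{C,\le a}$ and $K_{C,>a}$ from them as in (2), integrating over $C$. For a positive operator $L$ and the orthogonal projection $\Pi_V$ onto $V$, put

$$\operatorname{err}(L,V)=\|(I-\Pi_V)L(I-\Pi_V)\|=\|L^{1/2}(I-\Pi_V)\|^2 .$$

### A.1 Estimation

Condition on all earlier steps. By (1) and (2), the mean of $\hat S_a$ is the matrix of the compression to $W_a$ of

$$S_a=\int m_a(\omega)\,\varphi_{\le a,\omega}\varphi_{\le a,\omega}^*\,\mathrm d\tau(\omega),\qquad m_a(\omega)=\tfrac12\Big(|\langle\varphi_{>a,\omega},1\rangle|^2+\|\Pi_{U_a}\varphi_{>a,\omega}\|^2\Big).$$

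Since $0\le m_a\le1$, we have $S_a\succeq0$ and $\operatorname{tr}S_a\le1$. Also $m_d=1$, so $S_d=K$.

The functions $g_a$ and $w_a$ depend on disjoint sets of coordinates. Moreover $\mathbb Eg_a^2\le1/\theta$, $\mathbb E\|w_a\|^2\le B/\theta$ and $\mathbb E[y^2y'^2\mid x,x']\le\kappa$. Hence

$$\mathbb E\|\hat S_a-\mathbb E\hat S_a\|_F^2\le\frac{\kappa B^2}{\theta^3T_0}.$$

By Markov's inequality and a union bound, with probability at least $0.95$ all $Jd$ estimates have Frobenius error at most $\theta$. We work on this event.

By Weyl's inequality and $\operatorname{tr}S_a\le1$, fewer than $1/\theta$ eigenvalues of $\hat S_a$ exceed $2\theta$, so all of them are kept. The projection $Z_a=\Pi_{W_a}-\Pi_{V_a}$ onto the discarded directions therefore satisfies

$$\|Z_aS_aZ_a\|\le3\theta. \tag{6}$$

### A.2 The number of sweeps

Define $C_0=\emptyset$ and

$$C_{j+1}=\big\{\omega\in A:\ |\langle\varphi_\omega,1\rangle|^2+\langle\varphi_\omega,K_{C_j}\varphi_\omega\rangle\ge\beta/2\big\}.$$

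**Lemma 4.** *$C_J=A$.*

*Proof.* The sets $C_j$ increase and $\tau(\Omega)\le1$. So $\tau(C_{j+1}\setminus C_j)\le\beta/2$ for some $j<J$. We show by induction on $i$ that $A_i\subseteq C_{j+1}$.

This is clear for $i=0$. Suppose that it holds for $i$, and let $\omega\in A_{i+1}$. Then (3) holds with the integral taken over $C_{j+1}$. The integrand is at most 1, so restricting the integral to $C_j$ loses at most $\beta/2$. Hence $\omega\in C_{j+1}$. □

### A.3 One sweep

**Lemma 5.** *In sweep $j$, we have $\operatorname{err}(K_{C_j,\le a},V_a)\le a\chi/d$ for $0\le a\le d$.*

*Proof.* We use induction on $j$. At the start of sweep $j$,

$$\operatorname{err}(K_{C_{j-1},>a},U_a)\le\chi\quad\text{for all }a. \tag{7}$$

For $j=1$ this holds because $C_0$ is empty. For $j>1$ it is the conclusion for the previous sweep.

We first bound $m_a(\omega)$ from below for $\omega\in C_j$. Deleting unit factors from two product functions can only increase the modulus of their inner product. Hence, with $L=K_{C_{j-1},>a}$,

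$$|\langle\varphi_{>a,\omega},1\rangle|^2+\|L^{1/2}\varphi_{>a,\omega}\|^2\ge\beta/2.$$

If the first term is at least $\beta/4$, then $m_a(\omega)\ge\beta/8$. Otherwise, using $\|L\|\le1$ and (7),

$$\sqrt\beta/2\le\|L^{1/2}\varphi_{>a,\omega}\|\le\|\Pi_{U_a}\varphi_{>a,\omega}\|+\sqrt\chi .$$

Since $\sqrt\chi\le\sqrt\beta/4$, this gives $m_a(\omega)\ge\beta/32$. In both cases $m_a\ge\beta/32$ on $C_j$, so

$$K_{C_j,\le a}\preceq(32/\beta)\,S_a. \tag{8}$$

We now use induction on $a$. The error is zero at $a=0$. For $a\ge1$, write $I-\Pi_{V_a}$ as a sum of three mutually orthogonal projections:

$$I-\Pi_{V_a}=(I-\Pi_{V_{a-1}})\otimes I\;+\;\Pi_{V_{a-1}}\otimes(I-\Pi_{\mathcal B_a})\;+\;Z_a .$$

Put $H=K_{C_j,\le a}$. For a projection $Z$ we have $\|ZHZ\|=\|H^{1/2}ZH^{1/2}\|$. By the triangle inequality, $\operatorname{err}(H,V_a)$ is at most the sum of $\|ZHZ\|$ over the three projections.

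- The factor $\varphi_{a,\omega}$ is a unit vector, so $H\preceq K_{C_j,\le a-1}\otimes I$. The first term is thus at most $\operatorname{err}(K_{C_j,\le a-1},V_{a-1})$.
- The second term is at most the corresponding trace. By (4), this is at most $1/(\beta\sqrt B)\le\chi/(2d)$.
- By (6) and (8), the third term is at most $96\theta/\beta=\chi/(2d)$.

The error therefore grows by at most $\chi/d$ at each position. □

Let $\Pi=\Pi_{W_d}$ in the last sweep. Since $V_d\subseteq W_d$, Lemmas 4 and 5 give

$$\operatorname{err}(K,W_d)\le\chi+\|K-K_A\|\le\delta^8/8.$$

It follows that

$$\|K-\Pi K\Pi\|_{\rm HS}^2\le2\|(I-\Pi)K\|_{\rm HS}^2\le2\operatorname{err}(K,W_d)\operatorname{tr}K\le\delta^8/4 .$$

View the last matrix $\hat S_d$ as an operator $\hat S$ that vanishes on $W_d^\perp$. Then

$$\|\hat S-K\|_{\rm HS}\le\theta+\delta^4/2\le\delta^4. \tag{9}$$

### A.4 The representation

Put $K_\phi(x,x')=\langle\phi(x),\phi(x')\rangle$ and $\hat K(x,x')=\langle\hat\phi(x),\hat\phi(x')\rangle$.

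**Lemma 6.** *We have $M\le2/\delta^2$ and $\|K_\phi-K\|_{\rm HS}\le6\delta$.*

*Proof.* Recall that $\delta\le1/7$. By (9) and Weyl's inequality, $K$ has at least $M$ eigenvalues above $\delta^2/2$. Since $\operatorname{tr}K\le1$, this bounds $M$.

Let $Z$ project onto the orthogonal complement of the retained eigenfunctions, so that $\hat K=\hat S-Z\hat SZ$. The positive operator $ZKZ$ has norm at most $\delta^2+\delta^4$ and trace at most 1. Thus

$$\|\hat K-K\|_{\rm HS}\le2\delta^4+\sqrt{\delta^2+\delta^4}\le2\delta .$$

Next we control the rescaling. Since $Z\hat SZ\succeq-\delta^4I$, we have $\hat K-K\preceq2\delta^4I$. This operator has at most $M$ positive eigenvalues, so its positive part has trace at most $4\delta^2$. Compress it to the set where $\|\hat\phi(x)\|^2>1-\sigma^2$ and take the trace. This gives

$$\mathbb E\big(\|\hat\phi(x)\|^2-(1-\sigma^2)\big)_+\le4\delta^2 .$$

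Write $\phi=s\hat\phi$ with $s(x)\in(0,1]$, and put $r=(1-\sigma^2)(1-s)$. Then

$$r^2\le(1-\sigma^2)(1-s^2)\le\big(\|\hat\phi\|^2-(1-\sigma^2)\big)_+,$$

so $\|r\|_{L^2}\le2\delta$. Finally, $|K|\le1-\sigma^2$ implies

$$|K_\phi-K|(x,x')\le|\hat K-K|(x,x')+r(x)+r(x').$$

Taking $L^2$ norms proves the lemma. □

### A.5 Estimated bins

The algorithm sees an input only through its bin indices. Estimate the bins by the empirical quantiles of $N_0$ additional inputs. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $0.99$ all $d$ empirical distribution functions have error at most $\xi=\sqrt{\log(200d)/(2N_0)}$. A new input then receives a wrong index with probability at most $p_0=2dB\xi$.

A polynomial $N_0$ ensures $p_0\le\min\{1/(200JdT_0),\delta^2/8\}$. With probability $0.99$, all training inputs are then binned correctly, and the run coincides with the one analyzed above. The returned map differs from the ideal one on a set of probability at most $p_0$. This changes $K_\phi$ by at most $\sqrt{8p_0}\le\delta$ in Hilbert–Schmidt norm. Altogether, with probability at least $0.9$,

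$$\|K_\phi-K\|_{\rm HS}\le7\delta. \tag{10}$$

### A.6 The transfer risk

Fix $n$ training inputs and one test input, listed last. Let $\Sigma$ and $\tilde\Sigma$ be the $(n+1)\times(n+1)$ matrices with unit diagonal whose off-diagonal entries are given by $K$ and $K_\phi$ respectively. Both dominate $\sigma^2I$.

A linear predictor with weights $\alpha$ has conditional risk $z^\top\Sigma z$, where $z=(-\alpha,1)$. The oracle's vector $z^*$ minimizes this form among vectors with last entry 1. By the dual formula for ridge regression, the vector $\tilde z$ of (5) minimizes $z^\top\tilde\Sigma z$ over the same set. Hence the first $n$ entries of $\Sigma z^*$ and of $\tilde\Sigma\tilde z$ vanish, and

$$\sigma^2\|\tilde z\|^2\le\tilde z^\top\tilde\Sigma\tilde z\le1.$$

Put $h=\tilde z-z^*$, whose last entry is zero, and let $E$ consist of the first $n$ rows of $\Sigma-\tilde\Sigma$. The conditional excess risk is

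$$h^\top\Sigma h=h^\top(\Sigma-\tilde\Sigma)\tilde z\le\|h\|\,\|E\|_F\,\|\tilde z\|\le\sigma^{-2}\sqrt{h^\top\Sigma h}\;\|E\|_F .$$

It is therefore at most $\|E\|_F^2/\sigma^4$. The matrix $E$ has zero diagonal and $n^2$ other entries. Averaging over the inputs and using (10),

$$\mathcal E(\phi)-\mathcal E^*\le49n^2\delta^2/\sigma^4=\epsilon .$$

Lemma 6 gives the bound on $M$. □

## B PROOF OF COROLLARY 2

We first check (4) for Fourier features. Suppose that $P_b$ has variance at most 1. By Chebyshev's inequality, at most $\sqrt B+2$ bins meet the region $|x_b-\mathbb Ex_b|>B^{1/4}$. The other bins have total length at most $2B^{1/4}$. On a bin of length $t$, the conditional variance of $e^{i\omega_bx_b}$ is at most $\min\{1,|\omega_b|t\}$. Hence

$$\operatorname{dist}(e^{i\omega_bx_b},\mathcal B_b)^2\le\frac{\sqrt B+2+2|\omega_b|B^{1/4}}B\le\frac{3+2|\omega_b|}{\sqrt B}. \tag{11}$$

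**Case (a)** Put $\gamma=\delta^8/16$. If $1-\sigma^2\le\gamma$, take $A=\emptyset$. Otherwise let $\Omega=\{\pm1\}\times\mathbb R^l$, with features $e^{\pm i\langle\psi(z),x\rangle}$. Each copy of $\mathbb R^l$ carries $(1-\sigma^2)/2$ times the Gaussian measure.

Centring $x$ and using $\cos t\ge1-t^2/2$, we get

$$|\mathbb Ee^{i\langle\omega-\omega',x\rangle}|\ge1-\|\omega-\omega'\|^2/2.$$

Frequencies at distance at most 1 therefore have squared overlap at least $1/4$.

Set $r=1/(3\Lambda)$ and $\varrho=\sqrt l+\sqrt{2\log(1/\gamma)}$. For $j\ge1$, let $A_j$ consist of the points of both copies with $\|z\|\le\min\{jr,\varrho\}$. By Gaussian concentration, their union $A$ satisfies $\|K-K_A\|\le\tau(\Omega\setminus A)\le\gamma$.

On $A_1$ we have $\|\psi(z)\|\le1$, so the first term of (3) is at least $1/4$. Now let $z\in A_{j+1}$ with $j\ge1$. Move $z$ towards the origin by $\min\{2r,\|z\|\}$, and take the ball of radius $r$ around the resulting point. This ball lies in $A_j$ and within distance $3r=1/\Lambda$ of $z$. It contains a cube of side $2r/\sqrt l$. The integral in (3) is thus at least

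$$\frac\gamma8\Big(\frac{2r}{\sqrt{2\pi l}}\Big)^le^{-\varrho^2/2}\ \ge\ \frac{\gamma^3}8\,(11\Lambda\sqrt l)^{-l},$$

where we used $\varrho^2/2\le l+2\log(1/\gamma)$. Let $\beta$ be the minimum of the last quantity and $1/(4+2\Lambda\varrho)$. Then (3) holds, and (4) follows from (11).

**Case (b)** Here $|\langle\varphi_\omega,1\rangle|^2=e^{-\|\omega\|^2}$. Take $A=A_1$ to be the ball of radius $R$, and $\beta=\min\{e^{-R^2},1/(3+2R)\}$.

**Case (c)** Take $\beta=\delta^8/16$, and let $A=A_1$ consist of the boxes with $P(F)\ge\beta$. Their features have $|\langle\varphi,1\rangle|^2=P(F)$, which gives (3). Each factor is a normalized interval indicator bounded by $\beta^{-1/2}$, and it is constant on all but two bins. Its squared distance to $\mathcal B_b$ is thus at most $1/(2\beta B)$, which gives (4).

Within one partition the boxes are disjoint, so $\sum_{P(F)<\beta}\mathbf 1_F\mathbf 1_F^*$ has operator norm at most $\beta$. Averaging over partitions gives $\|K-K_A\|\le\beta$. □

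## C PROOF OF THEOREM 3

### C.1 An encoding with known moments

**Lemma 7.** *Given a 3-SAT formula on $N$ variables and an integer $j\ge1$, one can construct in time $(Nj)^{O(1)}$ a system of at most $d$ constraints on $s\in\{\pm1\}^d$, with $N\le d\le(Nj)^{O(1)}$, that has the following properties.*

1. *Each constraint involves at most five coordinates.*
2. *The system is satisfiable if and only if the formula is.*
3. *If it is satisfiable, there is a distribution on its solutions whose moments of order at most $j$ can each be computed from the formula alone, in time $d^{O(1)}2^{O(j^2)}$.*

*Proof.* We work with bits in $\mathbb F_2$ and convert them to signs at the end. Using one auxiliary unknown per clause, write the formula as a system of quadratic equations. Replace each unknown by the sum of $2j^2+1$ new bits, called its *shares*. For each pair of shares, add a bit constrained to equal their product. Call the shares and the products *primary bits*. Each equation now says that a sum of primary bits and a constant is zero.

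For each equation, take an $m\times m$ grid graph, with $m>j$ large enough to place each summand at its own vertex. Call that summand the *charge* of the vertex, and give the remaining vertices charge zero. Add a bit for every edge, and require the edge bits at each vertex to sum to its charge. The grid is connected, so these constraints are solvable exactly when the total charge is zero. A grid has at least as many edges as vertices, so there are at most $d$ constraints. This proves the first two properties.

Now fix a solution of the quadratic system. Choose the shares of each unknown uniformly subject to their sum. Then, independently for each grid, choose the edge bits uniformly among all solutions. We must compute the bias of the sum of any set of at most $j$ bits.

Let $F$ be the part of this set that lies in one grid, and condition on the primary bits. The solutions form a coset of the cycle space, whose orthogonal complement is the cut space. The sum over $F$ is therefore uniform unless $F$ is a cut. If $F$ is a cut, the sum equals the total charge on either side.

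One side of such a cut has at most $|F|^2$ vertices. Indeed, at most $|F|<m$ rows and at most $|F|$ columns contain an edge of $F$. The other rows and columns form a connected subgraph that avoids $F$, so they lie on one side. The opposite side is contained in the intersection of the affected rows and columns.

Thus either the bias is zero, or the sum equals a known constant plus a known sum of at most $j^2$ primary bits. These depend on at most $2j^2$ shares. Any $2j^2$ shares are independent and uniform, whichever solution was fixed, so the bias can be computed by enumeration. □

### C.2 Simulating the tasks

Put $\eta=d^{-3}$ and $\epsilon=d^{-125}$. Let $t$ bound the learner's running time for these $d$ and $\epsilon$. If the formula is satisfiable, draw $s$ as in Lemma 7 and consider the Gaussian environment with

$$K(x,x')=k(x-x'),\qquad k(\Delta)=\tfrac12\,\mathbb E\cos(\eta\langle s,\Delta\rangle).$$

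Its frequencies have norm $\eta\sqrt d\le1$, so it is one of the environments in the theorem.

The reduction draws $t$ inputs for each of $t$ tasks. Except with probability $2t^2de^{-d^2/8}$, all input coordinates have absolute value at most $d/2$. In that case $|\eta\langle s,x-x'\rangle|\le1/d$ for every pair of inputs.

Replace the cosine by its Taylor polynomial of degree $j$, and evaluate the expectation using Lemma 7. This gives each entry of the label covariance matrix to within $d^{-j}$, in time $d^{O(j)}2^{O(j^2)}$. The computation is defined for every formula, satisfiable or not. If the resulting matrix is not positive definite, the reduction rejects. Otherwise it samples Gaussian labels with this covariance and runs the learner.

In the satisfiable case, the true covariance dominates $I/2$ and the Frobenius error is at most $t^2d^{-j}$. By the Gaussian relative entropy formula and Pinsker's inequality, the simulated data are within total variation distance

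$$O\big(t^2d^{-j}+t^2de^{-d^2/8}\big) \tag{12}$$

of true data.

### C.3 Testing the output

One-shot KRR with the learner's output predicts $h(x-x_1)y_1$, where

$$h(\Delta)=\frac1{1+\lambda}\int\cos\langle\omega,\Delta\rangle\,\mathrm d\tau'(\omega),\qquad|h|\le1 .$$

In the satisfiable case, (1) shows that its excess transfer risk is $\mathbb E\big(h(\sqrt2z)-k(\sqrt2z)\big)^2$, where $z\sim\mathcal N(0,I_d)$.

For each constraint $\nu$, let $q_\nu$ be the multilinear polynomial that equals 1 on violating sign vectors and 0 on the others. For $v\in\mathbb R^d$, put

$$G(v)=\sum_b(v_b^2-1)^2+\sum_\nu q_\nu(v)^2 .$$

This polynomial has degree at most 10 and vanishes on solutions.

If there is no solution, then $G\ge c_0$ everywhere, for an absolute constant $c_0>0$. To see this, suppose that the first sum is smaller than a sufficiently small constant. Then each $v_b$ is close to a sign, and these signs violate some constraint $\nu$. Since $q_\nu$ involves at most five variables and has bounded coefficients, $q_\nu(v)\ge1/2$.

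Define the even polynomial

$$p(\omega)=G(\omega/\eta)\,G(-\omega/\eta)-c_0^2=\sum_\alpha p_\alpha\omega^\alpha .$$

It has degree at most 20, and $\sum_\alpha|p_\alpha|=O(d^2\eta^{-20})=O(d^{62})$. For even $|\alpha|$, the Hermite polynomials satisfy

$$\mathbb E\big[\mathrm{He}_\alpha(z)\cos\langle\omega,\sqrt2z\rangle\big]=(-2)^{|\alpha|/2}\,\omega^\alpha e^{-\|\omega\|^2}.$$

Put $p^\sharp=\sum_\alpha p_\alpha(-2)^{-|\alpha|/2}\mathrm{He}_\alpha$. Then $\|p^\sharp\|_{L^2}=O(d^{62})$, and

$$\Gamma(h):=\mathbb E\big[p^\sharp(z)h(\sqrt2z)\big]=\frac1{1+\lambda}\int p(\omega)e^{-\|\omega\|^2}\,\mathrm d\tau'(\omega).$$

If the formula is unsatisfiable, then $p\ge0$. Hence $\Gamma(h)\ge0$, whatever kernel the learner returns.

If it is satisfiable, then $p=-c_0^2$ at every true frequency, so $\Gamma(k)=-\frac12c_0^2e^{-d\eta^2}\le-c_0^2/3$. When the learner succeeds, the Cauchy–Schwarz inequality gives

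$$|\Gamma(h)-\Gamma(k)|\le\|p^\sharp\|_{L^2}\sqrt\epsilon=O(d^{-1/2}).$$

So $\Gamma(h)\le-c_0^2/4$ for large $d$.

Since $|h|\le1$, polynomially many Monte Carlo samples, each evaluated to inverse-polynomial accuracy, estimate $\Gamma(h)$ to within $c_0^2/10$ with probability $0.99$. The reduction accepts if the estimate is below $-c_0^2/8$. Whenever (12) tends to zero, it decides satisfiability with probability at least $2/3$ for large $N$. Its running time is $t^{O(1)}d^{O(j)}2^{O(j^2)}$.

### C.4 Choice of parameters

For (i), we have $t\le d^C$ with a constant $C$ that does not depend on $j$. Take $j=\lceil2C\rceil+1$. Then (12) tends to zero and the reduction runs in polynomial time, so $\mathrm{NP}\subseteq\mathrm{BPP}$.

For (ii), take $j=\lceil N^{1/3}\rceil$, so that $N\le d\le N^{C_1}$ for an absolute constant $C_1$. With $c=1/(500C_1)$, we have $t\le2^{O(N^{1/4})}$. Again (12) tends to zero, and the reduction runs in time $2^{O(N^{2/3})}=2^{o(N)}$. □
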